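# Approximating weighted k-set cover within H_k − 0.35 for all k ≥ 3 and within ln k for all k ≥ 39

Claude

*Autonomous unpublished manuscript*

**Abstract**

The weighted $k$-set cover problem asks for a cheapest cover of a ground set by given subsets, each having a positive cost and at most $k$ elements. The greedy algorithm has approximation ratio $H_k=\sum_{i=1}^k 1/i$. Hassin and Levin lowered this to $H_k-\frac{k-1}{8k^9}$, and Gupta, Lee and Li to $H_k-\Omega(\log^2k/k)$. Both savings vanish as $k$ grows. We obtain the ratio $H_k-0.35$ for every $k\ge3$, the ratio $H_k-\frac12$ for every $k\ge12$, and a ratio below $\ln k$ for every $k\ge39$. Our algorithms are deterministic. For $k\ge5$ the bounds hold against the standard linear relaxation, and the running time is polynomial even if $k$ is part of the input. For $k=3$ and $k=4$ we use local search, and obtain the ratios $\frac{23}{16}+\epsilon$ and $\frac{139}{81}+\epsilon$ for every fixed $\epsilon>0$.

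## 1 Introduction

An instance of the WEIGHTED $k$-SET COVER PROBLEM consists of a set $E$ of $n$ elements and a family $\mathcal F$ of subsets whose union is $E$. Each $S\in\mathcal F$ has at most $k$ elements and a rational cost $c_S>0$. We seek a subfamily of least total cost whose union is still $E$. The problem is *unweighted* if all costs are equal. We write $OPT$ for an optimal cover and $L$ for the value of the relaxation
$$\min\Big\{\sum_{S\in\mathcal F}c_Sx_S:\ \sum_{S\ni e}x_S\ge1\ \ \forall e\in E,\ \ x\ge0\Big\}.$$

Johnson [14] and Lovász [15] proved the ratio $H_k$ for the greedy algorithm on unweighted instances, and Chvátal [4] extended it to arbitrary costs. Only the lower-order terms can be improved: building on Feige [6], Trevisan [16] showed that approximation within $\ln k-O(\ln\ln k)$ is hard.

For the unweighted problem, constant savings have long been known. Goldschmidt, Hochbaum and Yu [10] obtained $H_k-\frac16$, Halldórsson [12] obtained $H_k-\frac13$, and Duh and Fürer [5] obtained $H_k-\frac12$. For large $k$, the saving was raised to about $0.59$ by Athanassopoulos, Caragiannis and Kaklamanis [1], and to about $0.64$ by Fürer and Yu [9]. Berger and Holzman [2] recently proved that the integrality gap of unweighted 3-set cover is exactly $\frac32$.

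Much less is known with costs. Fujito and Okumura [7] obtained $H_k-\frac1{12}$ when all costs are 1 or 2. Hassin and Levin [13] were the first to beat $H_k$ for general costs. Their greedy algorithm with withdrawals has ratio at most $H_k-\frac{k-1}{8k^9}$ for constant $k$. The best published bound that we know of is $H_k-\Omega(\log^2k/k)$, again for constant $k$. It is due to Gupta, Lee and Li [11], who use non-oblivious local search.

We prove explicit constant savings for arbitrary costs, starting at $k=3$. In particular, the Duh–Fürer bound holds for the weighted problem whenever $k\ge12$. The following table gives some rounded values.

| $k$ | 3 | 4 | 5 | 12 | 40 | all $k\ge39$ |
|---|---|---|---|---|---|---|
| Greedy [4], and [13] | 1.833 | 2.083 | 2.283 | 3.103 | 4.279 | $H_k-O(k^{-8})$ |
| Gupta, Lee and Li [11] | 1.629 | 1.864 | 2.058 | 2.894 | 4.137 | $H_k-\Theta(\log^2k/k)$ |
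| This paper | 1.438 | 1.717 | 1.928 | 2.603 | 3.689 | $<\ln k<H_k-0.577$ |

The constants in [11] are not optimized. For a fair comparison, the second row uses the potential that makes the inequalities in Section 4 of that paper tight, which gives $k-(k-1)\prod_{t=2}^k\frac{(k-1)t}{(k-1)t+1}$.

Our main algorithm is a greedy algorithm guided by a fractional solution, which is moved to a vertex before each choice. A vertex has few nonzero coordinates, so they are large on average, and choosing a set with a large coordinate saves more than the usual analysis records. Counting the support in this way goes back to work on hypergraph matchings; see Füredi, Kahn and Seymour [8]. Re-solving a relaxation after each choice is familiar from the Steiner tree algorithm of Byrka et al. [3]. With costs, the obstacle is that the large coordinates may all belong to cheap sets. We overcome it in Lemma 5 by an averaging argument in which the costs cancel.

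For $k=3,4$ we use the local search of [11] with larger moves, and give a tight analysis of it. The analysis unfolds the instance into trees and averages over their depth. Wang, Yu and Yu [17] use a similar device for weighted 3-set packing.

**Paper overview:** Section 2 recalls the bound $H_k$ in the form that we need. Section 3 describes the greedy algorithm with sparsification, and Section 4 analyzes it. Section 5 treats $k=3,4$ and ends with the main theorem. Section 6 lists what remains open.

## 2 The greedy algorithm

As in [13], we close the instance under subsets. Let $\bar{\mathcal F}$ consist of the nonempty subsets of members of $\mathcal F$. For $T\in\bar{\mathcal F}$, let $c_T$ from now on be the least cost of an input set containing $T$. Then $c$ is monotone, and a cover by members of $\bar{\mathcal F}$ yields a cover by input sets at no greater cost. The same is true of fractional covers. For a vector $v$ indexed by elements, we write $v(S)$ for the sum of its entries over $S$.

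A *fractional partition* of $U\subseteq E$ is a nonnegative vector $x$, indexed by the members of $\bar{\mathcal F}$ contained in $U$, such that $\sum_{T\ni e}x_T=1$ for all $e\in U$. We store only its support.

A fractional partition of $E$ of cost $L$ can be found in polynomial time. Start from an optimal solution of the relaxation and treat the elements one at a time. While $e$ is covered more than once, shift weight from a set $T\ni e$ to $T\setminus\{e\}$, discarding empty sets. For each $e$, at most one set has only part of its weight shifted. Hence the final support has at most $|\mathcal F|+n$ sets.

For $W\subseteq U$, the *restriction* $x|_W$ gives each nonempty $R\subseteq W$ the weight $\sum_{T:T\cap W=R}x_T$. It is a fractional partition of $W$, and its support is no larger than that of $x$.

Fix a sequence $1=f_1\ge f_2\ge\cdots>0$, and put
$$F_0=0,\qquad F_j=f_1+\dots+f_j,\qquad d_j=F_j-jf_j\ge0 .$$
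Since $f$ is nonincreasing, any sets $T\neq\emptyset$ and $B$ satisfy
$$F_{|T|}-F_{|T\setminus B|}\ \ge\ |T\cap B|\,f_{|T|}+\begin{cases}d_{|T|}&\text{if }T\subseteq B,\\0&\text{otherwise.}\end{cases}\tag{1}$$
Define the *potential* of a fractional partition $x$ and the *price* of an element $e$ by
$$\Phi(x)=\sum_Tx_Tc_TF_{|T|},\qquad p_e=\sum_{T\ni e}x_Tc_Tf_{|T|}.$$
A set $S$ in the support of $x$ is *affordable* if
$$c_S\le p(S)+x_Sc_Sd_{|S|}.\tag{2}$$

**Lemma 1** *If $x$ is a fractional partition of $U$ and $S$ is affordable, then $c_S\le\Phi(x)-\Phi(x|_{U\setminus S})$.*

**Proof:** Monotonicity of $c$ gives $\Phi(x|_{U\setminus S})\le\sum_Tx_Tc_TF_{|T\setminus S|}$. By (1) with $B=S$, the potential therefore drops by at least
$$\sum_Tx_Tc_Tf_{|T|}|T\cap S|+x_Sc_Sd_{|S|}.$$
This is the right-hand side of (2). ■

Take $f_j=1/j$. Then $\sum_Sx_Sp(S)=p(U)=\sum_Sx_Sc_S$, so some set in the support has $c_S\le p(S)$. By repeatedly choosing such a set and restricting $x$, we get a cover whose cost is at most the initial potential, and hence at most $H_kL$. This is the deterministic form of a known sampling proof (see [11], where it is credited to Young). It makes no use of the last term of (2). That term will let us take $f_j$ smaller than $1/j$.

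## 3 The greedy algorithm with sparsification

In this section and the next, $f_j$ is given by Table 1 for $j\le39$, and $f_j=\frac1{40}$ for $j\ge40$. The columns headed $10^3\Delta_j$ are explained in Lemma 3.

| $j$ | $f_j$ | $F_j$ | $10^3\Delta_j$ | $j$ | $f_j$ | $F_j$ | $10^3\Delta_j$ | $j$ | $f_j$ | $F_j$ | $10^3\Delta_j$ |
|---|---|---|---|---|---|---|---|---|---|---|---|
| **1** | 1 | 1 | – | **14** | .0626 | 2.7317 | 3.5 | **27** | .0349 | 3.3155 | 18 |
| **2** | .3463 | 1.3463 | 1.5 | **15** | .0589 | 2.7906 | 4.7 | **28** | .0338 | 3.3493 | 25 |
| **3** | .2406 | 1.5869 | 1.7 | **16** | .0556 | 2.8462 | 0.005 | **29** | .0327 | 3.3820 | 12 |
| **4** | .1870 | 1.7739 | 1.6 | **17** | .0527 | 2.8989 | 2.6 | **30** | .0317 | 3.4137 | 8.2 |
| **5** | .1540 | 1.9279 | 2.3 | **18** | .0501 | 2.9490 | 5.0 | **31** | .0308 | 3.4445 | 15 |
| **6** | .1314 | 2.0593 | 0.07 | **19** | .0478 | 2.9968 | 16 | **32** | .0299 | 3.4744 | 7.3 |
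| **7** | .1150 | 2.1743 | 9.2 | **20** | .0456 | 3.0424 | 3.1 | **33** | .0291 | 3.5035 | 13 |
| **8** | .1023 | 2.2766 | 2.4 | **21** | .0437 | 3.0861 | 13 | **34** | .0283 | 3.5318 | 6.5 |
| **9** | .0923 | 2.3689 | 2.7 | **22** | .0419 | 3.1280 | 8.8 | **35** | .0276 | 3.5594 | 17 |
| **10** | .0842 | 2.4531 | 6.9 | **23** | .0403 | 3.1683 | 17 | **36** | .0269 | 3.5863 | 16 |
| **11** | .0774 | 2.5305 | 0.7 | **24** | .0388 | 3.2071 | 19 | **37** | .0262 | 3.6125 | 3.4 |
| **12** | .0717 | 2.6022 | 0.9 | **25** | .0374 | 3.2445 | 18 | **38** | .0256 | 3.6381 | 12 |
| **13** | .0669 | 2.6691 | 13 | **26** | .0361 | 3.2806 | 17 | **39** | .0250 | 3.6631 | 12 |

*Table 1. The values $f_j$ and $F_j$ are exact. The values $10^3\Delta_j$ are rounded down.*

Since $f_j\ge\frac1{40}$ for every $j$, we have
$$F_j\le2.6881+\frac j{40}\quad\text{for all }j\ge0,\qquad\text{with equality for }j\ge38.\tag{3}$$

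Thus $F_j$ eventually grows linearly, which is too fast for large sets. The algorithm therefore begins with a phase in the style of the relative greedy algorithm [18]. This phase brings the cost-weighted average size of the sets down to at most 40.

**Algorithm GAWS:**

1. **Initialization:** Compute a fractional partition $x^0$ of $E$ of cost $L$, as in Section 2. Put $w_e:=\sum_{T\ni e}x^0_Tc_T$ for each $e\in E$. Set $SOL:=\emptyset$ and $U:=E$.

2. **First phase:** While $w(U)>40L$, choose $S$ in the support of $x^0$ that maximizes $w(S\cap U)/c_S$, add it to $SOL$, and set $U:=U\setminus S$.

3. **Second phase:** Set $x:=x^0|_U$. While $U\ne\emptyset$ do:

   (a) **Sparsification step:** Consider the polytope of fractional partitions of $U$ whose support is contained in that of $x$. Replace $x$ by a vertex of this polytope that minimizes $\Phi$.

   (b) **Greedy step:** Add an affordable set $S$ to $SOL$. Set $U:=U\setminus S$, and then $x:=x|_U$.

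4. Return $SOL$.

We show in Lemma 5 that Step 3(b) can always be carried out.

**Lemma 2** *GAWS runs in polynomial time, even when $k$ is part of the input.*

**Proof:** Every chosen set covers a new element, so there are at most $n$ iterations. Each linear program in Step 3(a) has a 0/1 matrix, an all-ones right-hand side, and at most $|\mathcal F|+n$ variables. An optimal vertex therefore has polynomial encoding length and can be found in polynomial time. ■

## 4 The analysis of algorithm GAWS

The table was chosen to satisfy the following inequality.

**Lemma 3** *Let $\lambda=\frac14$. For every $j\ge2$,*
$$\sqrt{jf_j}+\sqrt{\lambda d_j/j}\ \ge\ \sqrt{1+\lambda}.\tag{4}$$

**Proof:** Put $\beta=jf_j$ and $\delta=d_j/j=F_j/j-f_j$. After squaring, (4) reads
$$4\beta+\delta+4\sqrt{\beta\delta}\ge5.$$
This holds whenever the rational number
$$\Delta_j=16\beta\delta-(5-4\beta-\delta)^2$$
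is nonnegative. Table 1 lists $\Delta_j$ for $2\le j\le39$. The smallest value occurs at $j=16$, where $\beta=0.8896$, $\delta=0.1222875$, and
$$\Delta_{16}=1.74059136-1.3193125^2>5\cdot10^{-6}.$$

For $j\ge40$ we have $\beta\ge1$, and (3) gives $\beta\delta=2.6881/40>\frac1{16}$. Hence $4\beta+4\sqrt{\beta\delta}>5$. ■

**Lemma 4** *If $j\ge1$, $0<t\le1$ and $td_j<1$, then*
$$\frac{j^2tf_j}{1-td_j}\ \ge\ (1+\lambda)jt-\lambda .$$

**Proof:** For $j=1$ we have $f_1=1$ and $d_1=0$, so the claim is equivalent to $t\le1$. For $j\ge2$, the Cauchy–Schwarz inequality and (4) give
$$\begin{aligned}
\frac{jf_j}{1-td_j}+\frac\lambda{jt}&=\Big(\frac{jf_j}{1-td_j}+\frac\lambda{jt}\Big)\big((1-td_j)+td_j\big)\\
&\ge\Big(\sqrt{jf_j}+\sqrt{\lambda d_j/j}\Big)^2\ \ge\ 1+\lambda .
\end{aligned}$$
Multiplying by $jt$ proves the claim. ■

The next lemma is the core of the analysis. In its proof, every element divides one unit among the sets containing it, in proportion to their contributions to its price. If no set is affordable, the sets receive more than was handed out.

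**Lemma 5** *Let $x$ be a fractional partition of $U\ne\emptyset$ whose support has at most $|U|$ sets. Then one of these sets is affordable.*

**Proof:** Let $\mathcal S$ be the support, and put $u_S=x_Sc_Sf_{|S|}>0$ for $S\in\mathcal S$. Every $e\in U$ has $p_e=\sum_{S\ni e}u_S>0$, and so
$$\sum_{S\in\mathcal S}\ \sum_{e\in S}\frac{u_S}{p_e}=|U|.\tag{5}$$

Suppose that no set is affordable. Fix $S\in\mathcal S$ and let $j=|S|$. The failure of (2) means that
$$0<p(S)<c_S(1-x_Sd_j).$$
In particular $x_Sd_j<1$, and
$$\sum_{e\in S}\frac{u_S}{p_e}\ \ge\ \frac{j^2u_S}{p(S)}\ >\ \frac{j^2x_Sf_j}{1-x_Sd_j}\ \ge\ (1+\lambda)jx_S-\lambda .$$
Here the first inequality compares the harmonic and arithmetic means of the prices in $S$, the second uses the bound on $p(S)$, and the third is Lemma 4.

Now sum over $\mathcal S$. Since $\sum_S|S|x_S=|U|$, equation (5) yields
$$|U|>(1+\lambda)|U|-\lambda|\mathcal S|.$$
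Thus $|\mathcal S|>|U|$, a contradiction. ■

From here on, $U_1$ denotes the set of elements that are uncovered when the first phase ends.

**Lemma 6** *The second phase covers $U_1$ at a cost of at most $\sum_Tx^0_Tc_TF_{|T\cap U_1|}$.*

**Proof:** The polytope in Step 3(a) is bounded, contains the current $x$, and is defined by $|U|$ equations and nonnegativity. So the step does not increase $\Phi$, and it leaves at most $|U|$ nonzero coordinates. By Lemma 5 there is an affordable set. By Lemma 1, its cost is at most the resulting drop in $\Phi$. The total cost is therefore at most $\Phi(x^0|_{U_1})$, which is at most the stated sum because $c$ is monotone. ■

**Lemma 7** *If $k\le40$, the first phase chooses no set. If $k\ge40$, its cost is at most*
$$\Big(1+\ln\frac k{40}\Big)L-\frac{w(U_1)}{40}.$$

**Proof:** We have $w(E)=\sum_Tx^0_Tc_T|T|\le kL$, which proves the first claim.

For the second claim, define $\varphi(a)=a$ for $0\le a\le1$ and $\varphi(a)=1+\ln a$ for $a\ge1$. This function is increasing and concave. In any iteration,
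$$\sum_Tx^0_T\,w(T\cap U)=w(U)\qquad\text{and}\qquad\sum_Tx^0_Tc_T=L,$$
so the chosen set satisfies $c_S\le L\,w(S\cap U)/w(U)$. Let $a>1$ and $a'$ be the values of $w(U)/(40L)$ before and after the iteration. Then
$$c_S\le L\,\frac{a-a'}a=L\varphi'(a)(a-a')\le L\big(\varphi(a)-\varphi(a')\big).$$
These bounds telescope. The initial value of $a$ is at most $k/40$, and the final value is $w(U_1)/(40L)\le1$. ■

**Theorem 8** *Let $\rho_k=F_k$ for $k\le40$, and let $\rho_k=3.6881+\ln\frac k{40}$ for $k\ge40$. GAWS returns in polynomial time a cover of cost at most $\rho_kL$. Moreover,*
$$\rho_k<H_k-0.35\ \text{ for }k\ge5,\qquad \rho_k<H_k-\tfrac12\ \text{ for }k\ge12,\qquad \rho_k<\ln k\ \text{ for }k\ge39 .$$

**Proof:** Lemma 2 gives the running time. For $k\le40$, Lemmas 6 and 7 bound the cost by $F_kL$. For $k\ge40$, Lemma 6 and (3) bound the cost of the second phase by
$$\sum_Tx^0_Tc_T\Big(2.6881+\frac{|T\cap U_1|}{40}\Big)=2.6881L+\frac{w(U_1)}{40}.$$
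Adding the bound of Lemma 7 gives $\rho_kL$.

We have $\ln39>3.6635>F_{39}$ and $\ln40>3.6888$. Hence $\rho_k<\ln k<H_k-0.577$ for all $k\ge39$. For $j\le40$ we have $f_j\le1/j$, so $H_k-F_k$ is nondecreasing up to $k=40$. The remaining claims now follow from $H_5-F_5>0.355$ and $H_{12}-F_{12}>0.5$. ■

## 5 The cases k = 3 and k = 4

In this section $k\in\{3,4\}$. Put
$$(g_1,g_2,g_3)=\big(1,\tfrac14,\tfrac3{16}\big)\ \text{ if }k=3,\qquad(g_1,\dots,g_4)=\big(1,\tfrac13,\tfrac29,\tfrac{13}{81}\big)\ \text{ if }k=4,$$
and let $G_j=g_1+\dots+g_j$. Thus $G_k=\frac{23}{16}$ for $k=3$, and $G_k=\frac{139}{81}$ for $k=4$. Both sequences decrease, and substitution shows that
$$jg_j+\frac j{(j-1)k}\,(G_j-jg_j)=1\qquad(2\le j\le k).\tag{6}$$

The upper bound of [11] corresponds to the coefficient $\frac1k$ in place of $\frac j{(j-1)k}$. The larger coefficient is the limit, for wide moves, of the one in the lower-bound instances of [11, Section 6.2]. We prove that it can be achieved on all instances.

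The algorithm maintains a partition $SOL$ of $E$ into members of $\bar{\mathcal F}$, with potential $\Psi=\sum_{T\in SOL}c_TG_{|T|}$. To *insert* a collection of disjoint sets, we delete their elements from the current sets, withdraw the sets that become empty, and add the new sets. The algorithm has an integer parameter $h\ge1$.

**Algorithm LS:**

1. **Initialization:** Let $SOL$ be the partition into singletons. Put $M:=\max_ec_{\{e\}}$ and $\eta:=M/(hn)$.

2. **Iteration:** While some collection of at most $k^{2h}$ disjoint members of $\bar{\mathcal F}$ can be inserted so that $\Psi$ drops by more than $\eta$, insert it.

3. Return $SOL$.

Initially $\Psi\le nM$, so there are at most $hn^2$ iterations. Each takes polynomial time for fixed $h$.

Let $SOL$ be the output. We may take $OPT$ to be a partition as well. Denote by $T(e)$ and $O(e)$ the sets of $SOL$ and $OPT$ that contain $e$. For $T\in SOL$ and $O\in OPT$, define
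$$\gamma_T=c_T\big(G_{|T|}-|T|g_{|T|}\big)\ge0,\qquad\sigma_O=G_kc_O+\eta-\sum_{e\in O}c_{T(e)}\,g_{|T(e)|}.$$

**Lemma 9** *Let $\mathcal B\subseteq OPT$ have at most $k^{2h}$ sets, and let $B$ be their union. Then*
$$\sum_{T\in SOL,\ T\subseteq B}\gamma_T\le\sum_{O\in\mathcal B}\sigma_O.$$

**Proof:** We may assume that $\mathcal B\ne\emptyset$. By monotonicity of $c$, and by (1) for the sequence $g$, inserting $\mathcal B$ lowers $\Psi$ by at least
$$\sum_{e\in B}c_{T(e)}\,g_{|T(e)|}+\sum_{T\in SOL,\ T\subseteq B}\gamma_T-G_k\sum_{O\in\mathcal B}c_O .$$
Since the algorithm stopped, this is at most $\eta\le|\mathcal B|\eta$. ■

We combine these inequalities by a recursion. Let $a_0(e)=\sigma_{O(e)}$, and for $i=0,\dots,h-1$ let
$$\begin{aligned}
b_i(e)&=\max\Big\{0,\ \gamma_{T(e)}-\sum_{e'\in T(e)\setminus\{e\}}a_i(e')\Big\},\\
a_{i+1}(e)&=\sigma_{O(e)}-\sum_{e'\in O(e)\setminus\{e\}}b_i(e'),\\
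s_i(O)&=\sigma_O-b_i(O).
\end{aligned}$$
Note that $a_{i+1}(e)=s_i(O(e))+b_i(e)$. These quantities describe tree-shaped moves, in which the same set may occur many times. The next lemma shows that repetitions do no harm.

**Lemma 10** *We have $s_i(O)\ge0$ for all $O\in OPT$ and $0\le i<h$. Consequently, $a_i(e)\ge0$ for all $e$ and $0\le i\le h$.*

**Proof:** A *scheme* assigns a nonnegative integer $y_O$ to each $O\in OPT$ and a nonnegative integer $z_T$ to each $T\in SOL$. It has three attributes:

- its *size* is $\sum_Oy_O$;
- its *value* is $\sum_Oy_O\sigma_O-\sum_Tz_T\gamma_T$;
- its *excess* is the vector $(y_{O(e)}-z_{T(e)})_{e\in E}$.

All three are additive when schemes are added.

First, a scheme of size at most $k^{2h}$ and nonnegative excess has nonnegative value. Indeed, for $r\ge1$ let $\mathcal B_r=\{O:y_O\ge r\}$. Every $T$ with $z_T\ge r$ lies in the union of $\mathcal B_r$. Since $\gamma\ge0$, Lemma 9 gives
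$$\sum_{T:\,z_T\ge r}\gamma_T\le\sum_{O:\,y_O\ge r}\sigma_O,$$
and summing over $r$ proves the assertion.

Next, writing $\mathbf 1$ for indicator vectors, we prove by induction on $i$ that:

(i) $a_i(e)$ is the value of a scheme of size at most $k^{2i}$ and excess at least $\mathbf 1_e$;

(ii) $-b_i(e)$ is the value of a scheme of size at most $(k-1)k^{2i}$ and excess at least $-\mathbf 1_e$.

For (i) with $i=0$, take one copy of $O(e)$.

For (ii), take the zero scheme if $b_i(e)=0$. Otherwise add one copy of $T(e)$ to the schemes for $a_i(e')$, $e'\in T(e)\setminus\{e\}$. The excess is at least $-\mathbf 1_{T(e)}+\mathbf 1_{T(e)\setminus\{e\}}=-\mathbf 1_e$.

For (i) with $i+1$, add one copy of $O(e)$ to the schemes for $-b_i(e')$, $e'\in O(e)\setminus\{e\}$. The excess is at least $\mathbf 1_e$, and the size is at most $1+(k-1)^2k^{2i}\le k^{2i+2}$.

Finally, add one copy of $O$ to the schemes for $-b_i(e)$, for all $e\in O$. The result has value $s_i(O)$, nonnegative excess, and size at most $1+k(k-1)k^{2i}\le k^{2h}$. Hence $s_i(O)\ge0$. The second claim follows because $b_i\ge0$ and $\sigma_O\ge s_0(O)$. ■

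Put
$$\Gamma=\sum_{T\in SOL,\ |T|\ge2}\frac{|T|}{(|T|-1)k}\,\gamma_T,\qquad\sigma=\sum_{O\in OPT}\sigma_O .$$

**Lemma 11** $\Gamma\le(1+\frac1h)\,\sigma$.

**Proof:** Fix $0\le i<h$, and let $T\in SOL$ have $j\ge2$ elements. Every $e\in T$ satisfies $\gamma_T\le b_i(e)+a_i(T\setminus\{e\})$. Summing over $e\in T$ gives $j\gamma_T\le b_i(T)+(j-1)a_i(T)$, and therefore
$$\frac j{j-1}\,\gamma_T\le a_i(T)+b_i(T).$$
Since $a_i$ and $b_i$ are nonnegative, it follows that $k\Gamma\le a_i(E)+b_i(E)$.

On the other hand, by Lemma 10 every $O\in OPT$ satisfies
$$a_{i+1}(O)+b_i(O)=|O|\,s_i(O)+2b_i(O)\le k\big(s_i(O)+b_i(O)\big)=k\sigma_O .$$
Together these give
$$k\Gamma\le k\sigma+a_i(E)-a_{i+1}(E).$$
Average over $i=0,\dots,h-1$, and use $a_h(E)\ge0$ and $a_0(E)\le k\sigma$. ■

**Theorem 12** *Weighted $k$-set cover has deterministic polynomial-time approximation algorithms with the following ratios:*

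*(a) $\frac{23}{16}+\epsilon$ for $k=3$ and $\frac{139}{81}+\epsilon$ for $k=4$, for every fixed $\epsilon>0$;*

*(b) $H_k-0.35$ for every $k\ge3$;*

*(c) $H_k-\frac12$ for every $k\ge12$;*

*(d) less than $\ln k$ for every $k\ge39$.*

*For $k\ge5$ these bounds hold relative to $L$, and $k$ may be part of the input.*

**Proof:** Theorem 8 gives all the claims for $k\ge5$. Let $k\in\{3,4\}$, let $SOL$ be the output of LS, and put $A=\sum_{T\in SOL}c_T|T|g_{|T|}$. By (6) and $g_1=1$, we have $c(SOL)=A+\Gamma$. By the definition of $\sigma_O$, and since $M\le c(OPT)$,
$$A+\sigma=G_k\,c(OPT)+|OPT|\,\eta\le\Big(G_k+\frac1h\Big)c(OPT).$$
Lemma 11 now gives
$$c(SOL)\le\Big(1+\frac1h\Big)(A+\sigma)\le\Big(1+\frac1h\Big)\Big(G_k+\frac1h\Big)c(OPT).$$
A large enough constant $h$ proves (a). Part (b) for $k=3,4$ follows because $H_3-\frac{23}{16}>0.39$ and $H_4-\frac{139}{81}>0.36$. ■

**Remark 13** The constants in (a) are tight for LS. Take a single $k$-set of cost 1, together with its singletons at cost $G_k/k$ each. Since $G_j\ge jG_k/k$ for all $j\le k$, the initial partition already minimizes $\Psi$. The algorithm returns it and pays $G_k$, while the optimum is 1.

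For a lower bound relative to $L$, let the elements be the edges of the complete graph on $k+1$ vertices, and let the sets be its stars, at unit cost. Then $L=(k+1)/2$ and the optimum is $k$. With Theorem 8, this places the integrality gap of weighted 3-set cover between $1.5$ and $1.5869$. In particular, the ratio $\frac{23}{16}+\epsilon$ cannot hold relative to $L$ for small $\epsilon$.

## 6 Discussion

Our saving over $H_k$ is a bounded constant. It does not close the gap to the hardness bound of [16], and the unweighted ratios of [9] remain smaller than our weighted ones. We do not know whether $H_k-\frac12$ can be achieved with arbitrary costs for $3\le k\le11$. For $k=3$ this asks for the ratio $\frac43$.

We used the single value $\lambda=\frac14$ so that one table would serve all $k$. Lemmas 4–6 hold for any $\lambda>0$ and any sequence as in Section 2 that satisfies (4) for $2\le j\le k$, so the constants can be tuned for a particular $k$. For example, $\lambda=\frac12$ and $f_2=\frac13$ give the exact integrality gap $\frac43$ for $k=2$. It would be interesting to know whether the gap for $k=3$ equals $\frac32$, as it does in the unweighted case [2].

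Finally, the two algorithms gain in different ways. GAWS exploits the sparsity of a vertex and never withdraws a set, whereas LS relies on withdrawals and ignores the relaxation. Whether the two gains can be added is open.

## References

[1] S. Athanassopoulos, I. Caragiannis and C. Kaklamanis, "Analysis of approximation algorithms for k-set cover using factor-revealing linear programs," *Theory of Computing Systems*, **45**, 555–576, 2009.

[2] E. Berger and R. Holzman, "A sharp bound on the integrality gap in the 3-set cover problem," arXiv:2606.16921, 2026.

[3] J. Byrka, F. Grandoni, T. Rothvoß and L. Sanità, "Steiner tree approximation via iterative randomized rounding," *Journal of the ACM*, **60**, Article 6, 2013.

[4] V. Chvátal, "A greedy heuristic for the set-covering problem," *Mathematics of Operations Research*, **4**, 233–235, 1979.

[5] R. Duh and M. Fürer, "Approximation of k-set cover by semi-local optimization," *Proc. STOC 1997*, 256–264.

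[6] U. Feige, "A threshold of ln n for approximating set cover," *Journal of the ACM*, **45**, 634–652, 1998.

[7] T. Fujito and T. Okumura, "A modified greedy algorithm for the set cover problem with weights 1 and 2," *Proc. ISAAC 2001*, 670–681.

[8] Z. Füredi, J. Kahn and P. D. Seymour, "On the fractional matching polytope of a hypergraph," *Combinatorica*, **13**, 167–180, 1993.

[9] M. Fürer and H. Yu, "Packing-based approximation algorithm for the k-set cover problem," *Proc. ISAAC 2011*, 484–493.

[10] O. Goldschmidt, D. S. Hochbaum and G. Yu, "A modified greedy heuristic for the set covering problem with improved worst case bound," *Information Processing Letters*, **48**, 305–310, 1993.

[11] A. Gupta, E. Lee and J. Li, "A local search-based approach for set covering," *Proc. SOSA 2023*; arXiv:2211.04444.

[12] M. M. Halldórsson, "Approximating k-set cover and complementary graph coloring," *Proc. IPCO 1996*, 118–131.

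[13] R. Hassin and A. Levin, "A better-than-greedy approximation algorithm for the minimum set cover problem," *SIAM Journal on Computing*, **35**, 189–200, 2005.

[14] D. S. Johnson, "Approximation algorithms for combinatorial problems," *Journal of Computer and System Sciences*, **9**, 256–278, 1974.

[15] L. Lovász, "On the ratio of optimal integral and fractional covers," *Discrete Mathematics*, **13**, 383–390, 1975.

[16] L. Trevisan, "Non-approximability results for optimization problems on bounded degree instances," *Proc. STOC 2001*, 453–461.

[17] C. Wang, D. Yu and W. Yu, "A (3/2+ε)-approximation for weighted 3-set packing," arXiv:2611.28541, 2026.

[18] A. Zelikovsky, "Better approximation bounds for the network and Euclidean Steiner tree problems," Technical Report CS-96-06, University of Virginia, 1996.
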